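\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\range}{\operatorname{range}}

\title{\LARGE \bf Which Sets of Semidefinite Agent Weights Guarantee\\ Consensus over Switching Digraphs?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article considers discrete-time consensus in which each agent multiplies its relative states by its own constant, symmetric positive semidefinite matrix, and is thereby confined to an affine subspace. Assuming that these subspaces intersect, we determine which finite sets of weights guarantee consensus for any number of agents, on all uniformly jointly strongly connected digraph sequences, with bounded delays and uncoordinated update rates within standard bounds. The exact condition is the existence of a norm whose total does not increase when a vector is split along the nonzero eigenspaces of any one weight. If such a norm exists, convergence is geometric. If not, some network diverges exponentially, even on periodic undirected graphs with degree-based rates and no delays. When the nonzero eigenvalues are simple, the condition is a linear program in the eigenvectors. For independent Wishart weights in dimension $d$, it has a sharp threshold at rank $\sqrt{\pi d/2}$. For general rational weights it is undecidable.
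\end{abstract}

\section{Introduction}
Scalar-weighted consensus is useful largely because it requires so little coordination. The graph may be directed and may switch, messages may be delayed, and every agent may compute its update rate from its own degree \cite{JLM,Moreau,BHOT}. Matrix weights add the ability to couple coordinates and to encode constraints \cite{Trinh18,Pan21,Pan26}. Their analysis under switching, however, usually relies on symmetric edge weights, which supply a quadratic Lyapunov function.

Tran, Trinh and Ahn \cite{TTA} studied a law in which the weight belongs to the agent. Agent $i$ applies one matrix $A_i\geq 0$ to all of its relative states, so it moves in an affine subspace parallel to $\range(A_i)$, with different gains in different directions. They proved that the agents agree if these subspaces intersect, the graph is fixed, undirected and connected, and the rates are constant and small \cite[Theorem 5]{TTA}. Their switching result concerns symmetric edge weights only. Invertible agent weights on fixed graphs also appear in \cite{Ahn,Scaled}.

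When every $A_i$ is an orthogonal projection, the law is the linear equation solver of Mou, Liu and Morse \cite{MLM}, which does converge on switching digraphs and under delays \cite{LMM}. These results, like those in \cite{NOP,FM}, use the fact that each agent applies a nonexpansive map to a convex combination of states. A general $A_i$ destroys this structure, since each eigenspace mixes the states in a different proportion. An example in \cite[Section V]{MLM} already warns that weighting components unequally can cause instability. We therefore ask which semidefinite weights retain the robustness of scalar consensus.

Our results, for intersecting subspaces and under Assumption \ref{as:schedule} below, are the following.
\begin{itemize}
\item First, a finite set of weights guarantees consensus in all networks built from it if and only if it has a \emph{splitting norm} (Theorem \ref{th:main}). Sufficiency extends the convergence theorems for scalar weights and for projections to families that neither commute nor consist of multiples of projections.
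\item Second, without such a norm, exponential divergence occurs in some network with an arbitrarily small common rate, in some undirected network with degree-based rates, and, under bounded delays, in every network that uses each weight at least twice (Theorem \ref{th:div}).
\item Third, for weights with simple nonzero eigenvalues the criterion is a linear program. It is exact, even without delays, once each weight is used by five agents (Theorem \ref{th:lp}). For Wishart weights it switches from true to false at rank $\sqrt{\pi d/2}$ (Theorem \ref{th:random}).
\item Finally, with repeated eigenvalues the criterion is undecidable, even if all weights but one are orthogonal projections (Theorem \ref{th:undec}).
\end{itemize}

Several ideas are borrowed. The linear program is an analogue of the Chazan--Miranker condition for chaotic relaxation \cite{CM}. The norm is built in the manner of extremal norms for matrix products \cite{RS}. That switching undirected graphs can imitate directed ones is known for random walks \cite{AKL}. The undecidability proof starts from a construction of Blondel and Tsitsiklis \cite{BT}.

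Section \ref{sec:pre} formulates the problem. Sections \ref{sec:suff} and \ref{sec:nec} treat sufficiency and necessity, and Section \ref{sec:test} discusses how to test the criterion. Examples and conclusions follow in Sections \ref{sec:ex} and \ref{sec:con}. The longer proofs are in the Appendix.

\section{Preliminaries and Problem Formulation}\label{sec:pre}
\subsubsection*{Notation} The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\rho(\cdot)$ is the spectral radius. The matrix $|G|$ contains the absolute values of the entries of $G$. Inequalities between vectors are entrywise.

\subsection{Agent Weights}
Throughout, $\cA$ is a finite set of nonzero symmetric positive semidefinite $d\times d$ matrices. For $A\in\cA$, let $\cP(A)$ be the set of orthogonal projections onto the eigenspaces of its distinct \emph{nonzero} eigenvalues. Thus
\[
A=\sum_{E\in\cP(A)}\lambda_E E,\qquad P_A:=\sum_{E\in\cP(A)}E,
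\]
and $P_A$ projects onto $\range(A)$. A \emph{network over $\cA$} consists of $n\geq2$ agents with weights $A_1,\ldots,A_n\in\cA$, repetitions being allowed. We write $P_i=P_{A_i}$.

\subsection{Problem Formulation}
At iteration $k\geq0$, agent $i$ hears from a set $\cN_i(k)$ of other agents. The graph at time $k$ has an edge from $j$ to $i$ when $j\in\cN_i(k)$. The state $x_i\in\R^d$ evolves by
\begin{multline}\label{eq:law}
x_i(k+1)=x_i(k)\\
-A_i\sum_{j\in\cN_i(k)}w_{ij}(k)\big(x_i(k)-x_j(k-\tau_{ij}(k))\big).
\end{multline}
The graphs, the scalar rates $w_{ij}(k)$ and the integer delays $\tau_{ij}(k)$ form the \emph{schedule}. The law of \cite[Section V]{TTA} is the case of a fixed undirected graph, $w_{ij}=\alpha_i$ and no delays.

\begin{Assumption}[Admissible schedule]\label{as:schedule}
There are $\eta>0$ and integers $T\geq1$, $\tau\geq0$ such that, for all $i$, $k$ and $j\in\cN_i(k)$,
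\[
w_{ij}(k)\geq\eta,\quad \|A_i\|\sum_{l\in\cN_i(k)}w_{il}(k)\leq1-\eta,
\]
and $0\leq\tau_{ij}(k)\leq\tau$. Moreover, the union of any $T$ consecutive graphs is strongly connected.
\end{Assumption}

The rate conditions hold for the degree-based rule
\begin{equation}\label{eq:local}
w_{ij}(k)=\big(|\cN_i(k)|\,\|A_i\|+\beta\big)^{-1},\qquad\beta>0.
\end{equation}
This is the rule of \cite[Section III]{TTA} applied to the current graph. For projections and $\beta=1$ it is the rule of \cite{MLM}.

Agent $i$ never leaves $x_i(0)+\range(A_i)$, so consensus is possible only if these affine subspaces meet.

\begin{Assumption}[Feasible initial data]\label{as:feas}
There is $x'\in\R^d$ with $x_i(s)\in\cX_i:=x'+\range(A_i)$ for all $i$ and $-\tau\leq s\leq0$.
\end{Assumption}

Since \eqref{eq:law} is translation invariant, we take $x'=0$ from now on. Then $x_i(k)\in\cX_i=\range(A_i)$ for all $k$. Put $\cX=\bigcap_i\cX_i$.

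\begin{Definition}
A network is \emph{safe} if its states converge to a common point for every admissible schedule and all feasible initial data. The set $\cA$ is \emph{safe} if every network over $\cA$ is safe.
\end{Definition}

The problem is to characterize the safe sets.

\section{Consensus under a Splitting Norm}\label{sec:suff}
This section introduces the criterion and proves that it is sufficient.

\subsection{Splitting Norms}
\begin{Definition}
A norm $\varphi$ on $\R^d$ is a \emph{splitting norm} for $\cA$ if
\begin{equation}\label{eq:split}
\sum_{E\in\cP(A)}\varphi(Ey)\leq\varphi(y)\qquad\forall A\in\cA,\ y\in\R^d.
\end{equation}
\end{Definition}

The condition involves the eigenspaces but not the values of the nonzero eigenvalues. Three classes that satisfy it are:
\begin{enumerate}[(i)]
\item Positive multiples of orthogonal projections, with the Euclidean norm.
\item Commuting weights, with the $\ell^1$ norm in a common orthonormal eigenbasis.
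\item Weights $A(X)=\sum_l\lambda_lQ_lXQ_l$ acting on square matrices $X$, where $\lambda_l>0$ and the $Q_l$ are mutually orthogonal projections that may differ from one weight to another. The nuclear norm satisfies \eqref{eq:split}, by the pinching inequality $\sum_l\|Q_lXQ_l\|_*\leq\|X\|_*$ \cite{Bhatia}.
\end{enumerate}

\subsection{Geometric Interpretation}
Let $\psi(x)=\max\{y^\top x:\varphi(y)\leq1\}$ be the dual norm and $\mathcal K$ its unit ball. The left side of \eqref{eq:split} is the support function of $\sum_E E\mathcal K$. So \eqref{eq:split} says that one may take each eigencomponent from a different point of $\mathcal K$, add the components, and remain in $\mathcal K$. Such bodies take over the role that the convex hull plays in scalar consensus.

\subsection{Convergence Analysis}
In this subsection, $\varphi$ is a splitting norm and Assumptions \ref{as:schedule} and \ref{as:feas} hold. Consider the Lyapunov function
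\[
V(k)=\min_{c\in\cX}\ \max_{i}\ \max_{k-\tau\leq s\leq k}\psi(x_i(s)-c).
\]

\begin{Lemma}\label{lm:mono}
If $\psi(x_j(s))\leq1$ for all $j$ and $k-\tau\leq s\leq k$, then $\psi(x_i(k+1))\leq1$ for all $i$. Consequently, $V$ is non-increasing.
\end{Lemma}
\begin{proof}
Drop the argument $k$ from the rates and delays, and let $w_i=\sum_jw_{ij}$. For $y\in\R^d$,
\begin{align}
y^\top x_i(k+1)&=\sum_{E\in\cP(A_i)}\Big[(1-\lambda_Ew_i)(Ey)^\top x_i(k)\notag\\
&\qquad+\sum_{j}\lambda_Ew_{ij}(Ey)^\top x_j(k-\tau_{ij})\Big]\notag\\
&\leq\sum_{E\in\cP(A_i)}\varphi(Ey)\leq\varphi(y),\label{eq:key}
\end{align}
because each bracket is a convex combination with positive coefficients. This proves the first claim. The second follows since solutions may be scaled and may be translated by any $c\in\cX$.
\end{proof}

The norm $\psi$ is in general not strictly convex, and $\cX$ need not be invariant under the weights. Strict decrease therefore needs a separate argument.

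\begin{Lemma}\label{lm:strict}
Let $H=(nd+1)(T+\tau)$. If $V(0)>0$, then $V(H)<V(0)$.
\end{Lemma}
\begin{proof}
See Appendix \ref{ap:strict}.
\end{proof}

\begin{Theorem}\label{th:conv}
Suppose that $\cA$ has a splitting norm and that Assumptions \ref{as:schedule} and \ref{as:feas} hold. Then, in every network over $\cA$, the states converge geometrically to a common point of $\cX$. The rate bound depends only on $A_1,\ldots,A_n$, $\eta$, $T$ and $\tau$.
\end{Theorem}
\begin{proof}
The schedules on $[0,H)$ that satisfy Assumption \ref{as:schedule} there, with given constants, form a finite union of compact sets. The function $V(0)$ is a norm on the feasible initial data modulo constant consensus data. Also, $V(H)$ is continuous in the schedule and in the class of the initial data. Lemma \ref{lm:strict} and compactness give $q<1$ with $V(H)\leq qV(0)$, and hence $V(k+H)\leq qV(k)$ for all $k$. Both $\|x_i(k+1)-x_i(k)\|$ and $\|x_i(k)-x_j(k)\|$ are at most a constant times $V(k)$, which proves the claim.
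\end{proof}

\section{Divergence without a Splitting Norm}\label{sec:nec}
For the converse, we show that switching can make an agent update a single eigenspace, however close its eigenvalues are. The network can then carry out the recombinations described in Section \ref{sec:suff}.

\subsection{Updating One Eigenspace}
Fix numbers $\gamma_A\in(0,1/\|A\|)$ for $A\in\cA$, and let $B_i=\gamma_{A_i}A_i$. The \emph{step} $i\leftarrow j$ is the linear map of $\prod_l\cX_l$ given by
\[
x_i:=x_i+B_i(x_j-x_i),
\]
with all other states unchanged. It is one delay-free iteration of \eqref{eq:law} on a graph with a single edge.

Set aside two agents of each weight as \emph{helpers}, and call the remaining agents \emph{registers}. An \emph{instruction} is a map of the register states of the form
\begin{equation}\label{eq:instr}
x_i:=x_i+tE(x_j-x_i),
\end{equation}
where $i\neq j$ are registers, $E\in\cP(A_i)$ and $t\in[0,1]$. A \emph{program} is a finite product of instructions.

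\begin{Lemma}\label{lm:program}
If some program has spectral radius greater than one, then so does some finite product of steps whose edges form a strongly connected graph on all agents.
\end{Lemma}
\begin{proof}
See Appendix \ref{ap:program}.
\end{proof}

\begin{Lemma}\label{lm:double}
If $\cA$ has no splitting norm, then some network over $\cA$ has a program with the eigenvalue $2$.
\end{Lemma}
\begin{proof}
See Appendix \ref{ap:double}.
\end{proof}

\subsection{The Exact Criterion}
\begin{Theorem}\label{th:div}
Suppose that $\cA$ has no splitting norm. In each of the following settings there are an admissible periodic schedule and feasible initial data for which $\max_i\|x_i(k)\|$ grows exponentially.
\begin{enumerate}[i)]
\item A suitable network over $\cA$, with no delays, one directed edge per iteration, and any prescribed common rate $0<\alpha<1/\max_{A\in\cA}\|A\|$.
\item For any prescribed $\beta>0$, a suitable network over $\cA$, with no delays, undirected graphs, and the rates \eqref{eq:local}.
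\item Any network over $\cA$ in which each element of $\cA$ is used by at least two agents, with bounded delays.
\end{enumerate}
\end{Theorem}
\begin{proof}
See Appendix \ref{ap:div}.
\end{proof}

Theorems \ref{th:conv} and \ref{th:div} together give the main result.

\begin{Theorem}\label{th:main}
The set $\cA$ is safe if and only if it has a splitting norm. A given network in which every weight occurs at least twice is safe if and only if its weights have a splitting norm.
\end{Theorem}

\begin{Remark}
Safety refers to all admissible schedules, and Theorem \ref{th:div} gives no bound on the period. An unsafe set may well converge under a particular schedule, as it does in the setting of \cite[Theorem 5]{TTA}. For a network in which some weight occurs only once, we claim only sufficiency.
\end{Remark}

\begin{Remark}
Noncommuting safe sets owe their existence to rank deficiency. If $A$ is invertible, \eqref{eq:split} forces $\varphi(y)=\varphi(Ey)+\varphi(y-Ey)$ for all $E\in\cP(A)$. Any two projections with this property commute \cite[Theorem I.1.10]{HWW}. Hence class (ii) is the only possibility when all weights are invertible.
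\end{Remark}

\section{Testing the Criterion}\label{sec:test}
It is enough to find a norm on each eigenspace. Below, eigenspaces and eigenvectors that belong to different weights are indexed separately, even if they coincide.

\begin{Lemma}\label{lm:local}
The set $\cA$ has a splitting norm if and only if there are norms $\varphi_E$ on $\range(E)$, one for each $E\in\cP(A')$ and $A'\in\cA$, such that
\begin{equation}\label{eq:block}
\sum_{E'\in\cP(A)}\varphi_{E'}(E'y)\leq\varphi_E(y)
\end{equation}
for all $E$, all $y\in\range(E)$ and all $A\in\cA$.
\end{Lemma}
\begin{proof}
The restrictions of a splitting norm satisfy \eqref{eq:block}. Conversely, let $\varphi(y)$ be the minimum of $\|y_0\|+\sum_E\varphi_E(y_E)$ over all decompositions $y=y_0+\sum_Ey_E$, with $y_E\in\range(E)$ and $y_0$ in the common null space of $\cA$. This is a norm. For a minimizing decomposition, with $E'$ ranging over $\cP(A)$,
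\[
\sum_{E'}\varphi(E'y)\leq\sum_E\sum_{E'}\varphi_{E'}(E'y_E)\leq\sum_E\varphi_E(y_E),
\]
and the last sum is at most $\varphi(y)$.
\end{proof}

\subsection{Simple Eigenvalues}
Suppose that all nonzero eigenvalues of each weight are simple, as they are for generic weights of given ranges. Let $\cU(A)$ be an orthonormal eigenbasis of $\range(A)$, and let $\cU$ be the disjoint union of these bases.

\begin{Theorem}\label{th:lp}
Suppose that the nonzero eigenvalues of each $A\in\cA$ are simple.
\begin{enumerate}[i)]
\item The set $\cA$ is safe if and only if there are numbers $p_u\geq1$, $u\in\cU$, with
\begin{equation}\label{eq:lp}
\sum_{v\in\cU(A)}|u^\top v|\,p_v\leq p_u\qquad\forall u\in\cU,\ A\in\cA.
\end{equation}
\item For two weights, whose bases are the columns of $U_1$ and $U_2$, this is equivalent to $\big\|\,|U_1^\top U_2|\,\big\|\leq1$.
\item If \eqref{eq:lp} is infeasible, the delay-free divergence of Theorem \ref{th:div}~i) occurs in every network over $\cA$ that uses each element of $\cA$ at least five times.
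\end{enumerate}
\end{Theorem}
\begin{proof}
See Appendix \ref{ap:lp}.
\end{proof}

\subsection{Random Weights}
The next result shows that safety is typical at low rank and exceptional at high rank.

\begin{Theorem}\label{th:random}
Let $\cA=\{G_lG_l^\top\}_{l=1}^m$, where $2\leq m\leq d$ and the $G_l$ are independent $d\times r$ matrices with independent standard normal entries. Put $r_c=\sqrt{\pi d/2}$ and fix $\epsilon\in(0,1)$. As $d\to\infty$, the probability that $\cA$ is safe tends to one if $1\leq r\leq(1-\epsilon)r_c$, and to zero if $(1+\epsilon)r_c\leq r\leq d$.
\end{Theorem}
\begin{proof}
See Appendix \ref{ap:random}.
\end{proof}

\subsection{Repeated Eigenvalues}
Without the hypothesis of Theorem \ref{th:lp}, the norm in Theorem \ref{th:main} cannot be replaced by any algorithmic test.

\begin{Theorem}\label{th:undec}
No algorithm decides, given $d$ and a finite set $\cA$ of rational positive semidefinite matrices, whether $\cA$ is safe. This remains true when all elements of $\cA$ but one are orthogonal projections.
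\end{Theorem}
\begin{proof}
See Appendix \ref{ap:undec}.
\end{proof}

\section{Examples}\label{sec:ex}
\subsection{A safe noncommuting pair}
The simulation in \cite[Section VI-B]{TTA} uses the rank-two weights
\[
A=\begin{bmatrix}0.6518&-0.2604&-0.3914\\-0.2604&0.3086&-0.0482\\-0.3914&-0.0482&0.4396\end{bmatrix}
\]
and $A'=\operatorname{diag}(0.4,1,0)$. They do not commute, and neither is a multiple of a projection. To two decimals, the nonzero eigenvalues of $A$ are $1$ and $0.4$, with eigenvectors $(0.80,-0.26,-0.54)^\top$ and $(0.16,-0.77,0.62)^\top$. For $A'$ take $(1,0,0)^\top$ and $(0,-1,0)^\top$. Then
\[
U_1^\top U_2\approx\begin{bmatrix}0.80&0.26\\0.16&0.77\end{bmatrix}
\]
has positive entries, so $\||U_1^\top U_2|\|=\|U_1^\top U_2\|\leq1$. Any number of agents with these weights therefore reach consensus from feasible initial data under every admissible schedule.

\subsection{An unsafe pair close to projections}
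Let $u=\frac13(2,2,1)^\top$, $v=\frac13(1,-2,2)^\top$, and
\[
A=\operatorname{diag}(1,1-\epsilon,0),\qquad A'=uu^\top+(1-\epsilon)vv^\top .
\]
For $\epsilon=0$ these are projections, and the pair is safe. For $0<\epsilon<1$,
\[
|U_1^\top U_2|=\frac13\begin{bmatrix}2&1\\2&2\end{bmatrix},
\]
whose norm is at least half the sum of its entries, namely $7/6$. Thus ten agents in $\R^3$ can diverge without delays, however small $\epsilon$ and the common rate are. By Theorem \ref{th:div}~ii) with $\beta=1$, some network also diverges on undirected graphs with exactly the rates of \cite{MLM}.

\section{Conclusion}\label{sec:con}
We characterized the finite sets of symmetric positive semidefinite agent weights that give consensus from feasible initial data for all network sizes and all admissible schedules. The criterion depends only on the eigenspaces. It is a linear program when the nonzero eigenvalues are simple, and it is undecidable in general.

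An exact condition for networks with unrepeated weights, and explicit convergence rates for safe sets, remain to be found.

\appendix
\subsection{Proof of Lemma \ref{lm:strict}}\label{ap:strict}
After scaling and translating, $V(0)=1$ and the minimum is attained at $c=0$. By Lemma \ref{lm:mono}, $\psi(x_i(k))\leq1$ for all $i$ and $k\geq-\tau$. Define
\[
C_i(k)=\{y\in\cX_i:\ y^\top x_i(k)=\varphi(y)\}.
\]
We record two facts. First, if $y\in C_i(k+1)$ with $k\geq0$, then equality holds throughout \eqref{eq:key}. All coefficients there are positive, so each inner product in the bracket of $E$ equals $\varphi(Ey)$. Summing over $E$ and using $\sum_EEy=y$ gives
\begin{equation}\label{eq:back}
y^\top x_i(k)=\varphi(y),\quad y^\top x_j(k-\tau_{ij}(k))=\varphi(y)
\end{equation}
for all $j\in\cN_i(k)$. In particular, $C_i(k+1)\subseteq C_i(k)$. Second, for any $y\in\R^d$,
\begin{equation}\label{eq:proj}
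y^\top x_j(s)=\varphi(y)\ \Longrightarrow\ P_jy\in C_j(s).
\end{equation}
Indeed, $\varphi(y)=(P_jy)^\top x_j(s)\leq\varphi(P_jy)\leq\varphi(y)$, where the last step uses the triangle inequality and \eqref{eq:split}.

The integer $\sum_i\dim\operatorname{span}C_i(k)$ is non-increasing for $k\geq0$ and is at most $nd$. Hence there is a window $[k_0,k_1]\subseteq[0,H]$, with $k_1-k_0=T+\tau$, on which every subspace $L_i=\operatorname{span}C_i(k)$ is constant. Let $z_i$ be the orthogonal projection of $x_i(k)$ onto $L_i$. It is constant on the window, because $y^\top x_i(k)=\varphi(y)$ there for all $y$ in the spanning set $C_i(k_1)$. For $s$ in the window and $y\in\R^d$,
\begin{equation}\label{eq:z}
y^\top x_j(s)=\varphi(y)\ \Longrightarrow\ y^\top z_j=\varphi(y).
\end{equation}
To see this, note that $P_jy\in L_j$ by \eqref{eq:proj}, so $y^\top z_j=(P_jy)^\top z_j=(P_jy)^\top x_j(s)=y^\top x_j(s)$.

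Now let $k_0+\tau\leq k<k_1$ and $j\in\cN_i(k)$. By \eqref{eq:back} and \eqref{eq:z}, $y^\top z_j=y^\top z_i$ for all $y\in C_i(k+1)$, and so for all $y\in L_i$. Thus $z_i$ is the orthogonal projection of $z_j$ onto $L_i$. It follows that $\|z_i\|\leq\|z_j\|$, with equality only if $z_i=z_j$. The union of these $T$ graphs is strongly connected, so all $z_i$ equal one vector $z$, which lies in $\cX$.

Fix an agent $j$ and a time $s$ in the window, and consider $y^\top(x_j(s)-\epsilon z)$ on the compact set $\{y:\varphi(y)=1\}$. Where $y^\top z>0$, it is less than one for every $\epsilon>0$. On the compact subset where $y^\top z\leq0$, \eqref{eq:z} shows that $y^\top x_j(s)$ is bounded away from one. Therefore $\psi(x_j(s)-\epsilon z)<1$ for all small $\epsilon>0$. Taking $c=\epsilon z$ yields $V(H)\leq V(k_1)<1$.

\subsection{Proof of Lemma \ref{lm:program}}\label{ap:program}
Let $\cS$ be the closure of the set of finite products of steps. It is closed under multiplication. Since $(I-B_i)^m\to0$ on $\cX_i$, repeating the step $i\leftarrow j$ shows that $\cS$ contains the map $x_i:=P_ix_j$. We call this map \emph{copying $j$ to $i$}.

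We first show that every instruction \eqref{eq:instr} is the action on the registers of an element of $\cS$, whatever the helper states are. Let $B=B_i$, and let $h,h'$ be the helpers with weight $A_i$. Copy $j$ to $h$, so that $x_h-x_i=P_i(x_j-x_i)$. Two operations are now available:
\begin{itemize}
\item The step $h\leftarrow i$ multiplies $x_h-x_i$ by $I-B$.
\item Copying $i$ to $h'$, taking the step $h'\leftarrow h$, and copying $h'$ to $h$ multiplies $x_h-x_i$ by $B$.
\end{itemize}
Use the second operation $l\geq1$ times and the first $m-l$ times, and then copy $h$ to $i$. The result is
\[
x_i:=x_i+F(x_j-x_i),\qquad F=B^l(I-B)^{m-l}.
\]
Repeating all of this $N$ times replaces $F$ by $I-(I-F)^N$. Finish by copying $i$ to $h$ and $h'$.

Let $b\in(0,1)$ be the eigenvalue of $B$ on $\range(E)$, and take $l=\lceil mb\rceil$. The function $s^b(1-s)^{1-b}$ on $[0,1]$ has its unique maximum at $s=b$. Hence, as $m\to\infty$,
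\[
F=\epsilon_m(E+o(1)),\qquad\epsilon_m=b^l(1-b)^{m-l}\to0.
\]
For $\theta>0$ and $N=\lfloor\theta/\epsilon_m\rfloor$ we get $I-(I-F)^N\to(1-e^{-\theta})E$. This gives every $t\in(0,1)$, and the endpoints follow because $\cS$ is closed.

Thus the given program is the action on the registers of an element of $\cS$. Append the following to that element. For each register $i$, copy $i$ to a helper $h$ of the same weight and take the step $i\leftarrow h$. Then take the steps $h\leftarrow j$ for all helpers $h$ and all agents $j\neq h$. None of this changes a register, and the appended steps form a strongly connected graph.

The whole map is block triangular with the program as a diagonal block, so its spectral radius exceeds one. Keep the appended steps, and approximate all other factors by finite products of steps. Continuity of the spectral radius completes the proof.

\subsection{Proof of Lemma \ref{lm:double}}\label{ap:double}
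Define a non-decreasing sequence of norms by $\varphi_0=\|\cdot\|$ and
\begin{equation}\label{eq:rec}
\varphi_{m+1}(y)=\max\Big\{\varphi_m(y),\ \max_{A\in\cA}\sum_{E\in\cP(A)}\varphi_m(Ey)\Big\}.
\end{equation}
The set $Y=\{y:\sup_m\varphi_m(y)<\infty\}$ is a subspace. It is invariant under every $E$, since $\varphi_m(Ey)\leq\varphi_{m+1}(y)$. If $Y=\R^d$, then $\lim_m\varphi_m$ would be a splitting norm. Hence $Z=Y^\perp$ is nonzero, and it is also invariant because the $E$ are symmetric. By monotonicity and compactness, $\varphi_m\to\infty$ uniformly on the unit sphere of $Z$.

The subspaces $P_AZ$ span $Z$. Indeed, a vector of $Z$ orthogonal to all of them is annihilated by every $E$, so it lies in $Y$ and is zero. Choose a finite set $S_0=-S_0\subseteq\bigcup_AP_AZ$ that spans $Z$, and define the finite sets
\[
S_{m+1}=S_m\cup\Big\{\sum_{E\in\cP(A)}Es_E:\ A\in\cA,\ s_E\in S_m\Big\}.
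\]
They lie in $Z$, and their support functions $\sigma_m(y)=\max_{s\in S_m}y^\top s$ obey the recursion \eqref{eq:rec}. Since $\sigma_0\geq c\varphi_0$ on $Z$ for some $c>0$, induction gives $\sigma_m\geq c\varphi_m$ on $Z$. For a large $m$ we thus have $\sigma_m\geq2\sigma_0$ on $Z$, that is,
\begin{equation}\label{eq:conv}
2S_0\subseteq\operatorname{conv}S_m.
\end{equation}

For each $s\in S_0$, create a \emph{main} register and a \emph{buffer} register, both with the same weight, whose range contains $s$. For each $s\in S_m\setminus S_0$, create a \emph{scratch} register with a weight that first produced $s$. Write $x_s$ for the state of the main or scratch register of $s$, and add the helpers. The program has three stages.
\begin{enumerate}
\item In the order of creation, overwrite the scratch register of $s=\sum_EEs_E$ with $\sum_EEx_{s_E}$, using instructions with $t=1$.
\item For $s\in S_0$, use \eqref{eq:conv} to write $2s=\sum_l\theta_ls_l$ with $s_l\in S_m$, $\theta_l>0$ and $\sum_l\theta_l=1$. For $l=1,2,\ldots$, move every eigencomponent of the buffer of $s$ toward $x_{s_l}$ with $t=\theta_l/(\theta_1+\cdots+\theta_l)$. If its weight is $A$, the buffer then holds $P_A\sum_l\theta_lx_{s_l}$.
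\item Overwrite each main register with its buffer.
\end{enumerate}
The new main states depend only on the old main states, and the nonzero vector $(s)_{s\in S_0}$ is mapped to $(2s)_{s\in S_0}$. So $2$ is an eigenvalue of the program.

\subsection{Proof of Theorem \ref{th:div}}\label{ap:div}
For any choice of the $\gamma_A$, Lemmas \ref{lm:program} and \ref{lm:double} give a network and a product $\Phi$ of steps, with strongly connected edge set, such that $\rho(\Phi)>1$. In each setting it suffices to find an admissible periodic schedule whose period map has spectral radius greater than one on the feasible data.

\subsubsection{Directed graphs} Take $\gamma_A=\alpha$ and repeat the steps of $\Phi$ periodically.

\subsubsection{Undirected graphs} With $a=\|A\|$, take
\[
\gamma_A=\frac{a}{(2a+\beta)(a+\beta)}<\frac1a .
\]
Replace each agent $i$ by a group consisting of one center and $M$ leaves, all with weight $A_i$, and let $a_i=\|A_i\|$.

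A \emph{synchronization} consists of $m$ iterations on the graph that joins each center to its leaves. Within a group and an eigenspace, this is a scalar consensus iteration with an irreducible stochastic matrix and positive diagonal. Under \eqref{eq:local} it preserves the sum of the states weighted by $(\text{degree})\,a_i+\beta$. As $m\to\infty$, group $i$ therefore agrees on a weighted average in which the center has the coefficient
\[
\theta_i=\frac{Ma_i+\beta}{Ma_i+\beta+M(a_i+\beta)}
\]
and each leaf has the coefficient $(1-\theta_i)/M$.

Replace each step $i\leftarrow j$ of $\Phi$ by one iteration on the single undirected edge between the center of group $i$ and a leaf of group $j$, followed by a synchronization. Suppose that each group $l$ starts at a common state $\xi_l$. In the limit $m\to\infty$, the groups end at common states, with increments
\[
\Delta\xi_i=\frac{\theta_iA_i(\xi_j-\xi_i)}{a_i+\beta},\quad
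\Delta\xi_j=\frac{(1-\theta_j)A_j(\xi_i-\xi_j)}{M(a_j+\beta)}.
\]
As $M\to\infty$, this map tends to the step $i\leftarrow j$. Fix $M$ so large that the product of these maps has spectral radius greater than one. That product is the restriction of the limiting period map to an invariant subspace. So the period map has spectral radius greater than one for some finite $m$. The union of the graphs over a period is connected, so the schedule is admissible.

\subsubsection{Two agents per weight} Take $\Phi$ as in the first case, and call its agents \emph{virtual}. In the given network choose two agents $a_A$ and $b_A$ for each $A\in\cA$. The state of a virtual agent with weight $A$ is \emph{stored} as the state of $b_A$ at some earlier time, from where delays can retrieve it.

A step $i\leftarrow j$, where $i$ has weight $A$, is imitated by single-edge iterations with rate $\alpha$. Agent $a_A$ moves $m$ times toward the stored state of $i$, and then once toward the stored state of $j$. Agent $b_A$ then moves $m$ times toward $a_A$, and its final state becomes the stored state of $i$. No agent reads its own past.

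End the period with one delay-free iteration on the complete graph, with small rates independent of $m$. This ensures connectivity. Every virtual agent moves at least once in $\Phi$, so the delays are periodic and at most two periods long. For the first period, the stored states are distinct entries of the initial data at negative times, and can be chosen freely.

Consider the linear map that advances the stored states and the current states by one period. As $m\to\infty$, it converges to a block triangular map whose block on the stored states is $\Phi$. Its spectral radius therefore exceeds one for some finite $m$.

\subsection{Proof of Theorem \ref{th:lp}}\label{ap:lp}
i) A norm on the line spanned by $u$ is determined by its value $p_u>0$ at $u$. So \eqref{eq:block} becomes \eqref{eq:lp}, and scaling gives $p_u\geq1$. Apply Lemma \ref{lm:local} and Theorem \ref{th:main}.

ii) The inequalities with $u\in\cU(A)$ are trivial. With $G=|U_1^\top U_2|$, the others read
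\[
\begin{bmatrix}0&G\\G^\top&0\end{bmatrix}p\leq p .
\]
This symmetric nonnegative matrix is, after a permutation, a direct sum of irreducible blocks and zeros. By the Perron--Frobenius theorem, a positive solution exists exactly when its spectral radius $\|G\|$ is at most one.

iii) Define $F(p)_u=\max_A\sum_{v\in\cU(A)}|u^\top v|p_v$. The map $F$ is continuous and monotone, and $F(p)\geq p$. If the iterates $F^m(\mathbf1)$ were bounded, their limit would solve \eqref{eq:lp}. So $J=\{u:F^m(\mathbf1)_u\to\infty\}$ is nonempty. If $v\in J$ and $u^\top v\neq0$, then $u\in J$. The vectors in $J$ are therefore orthogonal to those outside $J$, and $F^m(\mathbf1_J)$ agrees with $F^m(\mathbf1)$ on $J$, where $\mathbf1_J$ is the indicator of $J$. Choose $m$ with $F^m(\mathbf1_J)\geq2\cdot\mathbf1_J$.

Starting from $p=\mathbf1_J$, sweep $m$ times through $\cU$, each time replacing one entry $p_u$ by $F(p)_u$. The entries never decrease, so the result dominates $F^m(\mathbf1_J)$. Recording the maximizing weights gives a fixed sequence of linear operations
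\begin{equation}\label{eq:op}
p_u:=\sum_{v\in\cU(A)}|u^\top v|\,p_v .
\end{equation}
Their product $N$ is entrywise nonnegative and satisfies $N\mathbf1_J\geq2\cdot\mathbf1_J$. Hence $\rho(N)\geq2$.

For each weight $A$ use two helpers, one scratch register, and two registers that hold $x_A^{\pm}=\pm\sum_{v\in\cU(A)}p_vv$. Any further agents are idle registers. Consider \eqref{eq:op} with $u\in\cU(A')$. It is trivial if $A'=A$. Otherwise, overwrite the scratch register of $A$ with $\sum_v\operatorname{sign}(u^\top v)p_vv$, where $\operatorname{sign}(0)=1$, by taking each component from $x_A^+$ or $x_A^-$. Then apply the instruction with $E=uu^\top$ and $t=1$ from this register to $x_{A'}^+$. Repeat with opposite signs for $x_{A'}^-$.

The resulting program acts on the registers $x_A^\pm$ independently of the other registers, and it acts as $N$ on the invariant subspace where $x_A^-=-x_A^+$ for all $A$. Lemma \ref{lm:program} with $\gamma_A=\alpha$ completes the proof.

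\subsection{Proof of Theorem \ref{th:random}}\label{ap:random}
Almost surely, each weight has $r$ simple nonzero eigenvalues. After random choices of sign, the bases $\cU(A)$ are independent and uniformly distributed. Let $u$ belong to a weight other than $A$, and condition on $\cU(A)$. The function
\[
f_A(u)=\sum_{v\in\cU(A)}|u^\top v|
\]
is $\sqrt r$-Lipschitz on the unit sphere. Its mean is $r\,\mathbb E|u_1|=(1+o(1))\,r/r_c$. Concentration on the sphere \cite[Theorem 5.1.4]{Ver} gives an absolute constant $c>0$ with
\[
\Pr\big(|f_A(u)-\mathbb Ef_A|>t\big)\leq2\exp(-c\,d\,t^2/r).
\]
For $t=(\epsilon/4)\max\{1,r/r_c\}$ we have $d\,t^2/r\geq\epsilon^2d/(16r_c)$, which is of order $\sqrt d$. There are at most $d^3$ pairs $(u,A)$. So, with probability tending to one, all deviations are at most $t$. Assume this event and let $d$ be large.

If $r\leq(1-\epsilon)r_c$, all these values $f_A(u)$ are below one, and $p=\mathbf1$ solves \eqref{eq:lp}. If $r\geq(1+\epsilon)r_c$, they are all at least $(1+\epsilon)(1-\epsilon/4-o(1))>1$. Every positive $p$ then violates \eqref{eq:lp} at an index $u$ where $p_u$ is smallest.

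\subsection{Proof of Theorem \ref{th:undec}}\label{ap:undec}
The emptiness problem for probabilistic automata is undecidable \cite{Paz,BT}. Its input consists of finitely many rational column-stochastic $m\times m$ matrices $X_1,X_2,\ldots$, a rational probability vector $\xi$, a vector $f\in\{0,1\}^m$ and a rational $\lambda\in(0,1)$. The question is whether $f^\top X\xi>\lambda$ for some product $X$ of these matrices, the identity included.

Following \cite{BT}, add the matrix $X_0=\xi f^\top/\lambda$. If the answer is yes, some $X_0X$ has an eigenvalue greater than one, and the products of the enlarged family are unbounded. If the answer is no, all these products have entries in $[0,1/\lambda]$, and so have norm at most $C=m/\lambda$. In both cases $\|X_a\|\leq C$ for every index $a$. We construct a set $\cA$ that has a splitting norm exactly when the answer is no.

\subsubsection{Construction} Let $K=\lceil60C^3\rceil$ and $\delta=125/(144K)$. Let $e_0,e_1,\ldots,e_K$ be $d\times m$ matrices whose columns are all distinct coordinate vectors. For $1\leq l\leq K$ and each $a$, put
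\begin{gather*}
g_l=\tfrac15(3e_l+4e_0),\qquad h=4\sum_{l=1}^Ke_l-3e_0,\\
W_a=\tfrac35e_0+\delta hX_a .
\end{gather*}
Then $g_l^\top h=0$ and $W_b^\top W_a=\frac9{25}I+\Delta_{ba}$, where
\[
\Delta_{ba}=-\tfrac95\delta(X_a+X_b^\top)+\delta^2(16K+9)X_b^\top X_a .
\]
Since $\delta<1/K$, we have $\|\Delta_{ba}\|\leq29C^2/K<1/(2C)$.

In particular, $I-W_a^\top W_a$ is rational and positive definite. By an $LDL^\top$ factorization and Lagrange's four-square theorem, it equals $R_a^\top R_a$ for a computable rational $d\times m$ matrix $R_a$ with at most $4m$ nonzero rows. Take $d$ large enough to place these rows on coordinates used nowhere else, and let $J_a=W_a+R_a$.

The matrices $e_l$, $g_l$ and $J_a$ have orthonormal columns. For $1\leq l,l'\leq K$, $l\neq l'$ and $a\neq b$, we have $e_l^\top e_{l'}=e_l^\top g_{l'}=0$ and
\begin{gather*}
e_l^\top g_l=\tfrac35I,\qquad g_l^\top g_{l'}=\tfrac{16}{25}I,\qquad g_l^\top J_a=\tfrac{12}{25}I,\\
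e_l^\top J_a=4\delta X_a,\qquad J_b^\top J_a=\tfrac9{25}I+\Delta_{ba}.
\end{gather*}
Let $\cA$ consist of $A_*=\sum_{l=1}^Kl\,e_le_l^\top$ and the projections $g_lg_l^\top$ and $J_aJ_a^\top$. Identify their eigenspaces with $\R^m$ through $e_l$, $g_l$ and $J_a$. The norms of Lemma \ref{lm:local} then become norms $\varphi_{e_l}$, $\varphi_{g_l}$ and $\varphi_{J_a}$ on $\R^m$.

\subsubsection{A splitting norm bounds the products} Three applications of \eqref{eq:block} give, for all $a$ and $b$,
\begin{align*}
\varphi_{J_a}(y)&\geq4\delta\sum_l\varphi_{e_l}(X_ay)\geq\tfrac{12}5\delta\sum_l\varphi_{g_l}(X_ay)\\
&\geq\tfrac{144}{125}\delta K\,\varphi_{J_b}(X_ay)=\varphi_{J_b}(X_ay).
\end{align*}
So no $X_a$ increases the norm $\max_b\varphi_{J_b}$. The products are bounded, and the answer is no.

\subsubsection{Bounded products give a splitting norm} If the answer is no, let $\nu(y)=\sup_X\|Xy\|$ over all products $X$ of the enlarged family, including the identity. Then $\|y\|\leq\nu(y)\leq C\|y\|$ and $\nu(X_ay)\leq\nu(y)$. Also $\nu(Gy)\leq C\|G\|\nu(y)$ for every matrix $G$. Put
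\[
\varphi_{J_a}=\nu,\qquad\varphi_{g_l}=\tfrac{12}{25}\nu,\qquad\varphi_{e_l}=\tfrac{36}{125}\nu .
\]
Condition \eqref{eq:block} is an equality when the eigenspace belongs to $A$ itself. In the remaining cases, the following table bounds its left side divided by $\nu(y)$. Rows are eigenspaces and columns are weights.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|ccc|c}
 &A_*&g_{l'}g_{l'}^\top&J_bJ_b^\top&\text{right side}\\\hline
J_a&1&(\frac{12}{25})^2&\frac9{25}+\frac12&1\\
g_l&\frac35\cdot\frac{36}{125}&\frac{16}{25}\cdot\frac{12}{25}&\frac{12}{25}&\frac{12}{25}\\
e_l&\text{--}&\frac35\cdot\frac{12}{25}&4\delta C^2\leq\frac1{15}&\frac{36}{125}
\end{array}
\]
No entry exceeds the right side of its row, so Lemma \ref{lm:local} gives a splitting norm. By Theorem \ref{th:main}, $\cA$ is safe exactly when the answer is no, and safety is undecidable.

\end{document}
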